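# On Best Linear One-Sided Chebyshev Approximation with a Prescribed Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a compact set, classically an interval $[a,b]$. Let $f,\phi_1,\dots,\phi_p$ be continuous real functions on $X$, with the $\phi_i$ linearly independent, and put

$$r(x,\alpha)=f(x)-\sum_{i=1}^p\alpha_i\phi_i(x). \tag{1.1}$$

We consider two problems:

(i) minimise $\max_{x\in X}|r(x,\alpha)|$ over all $\alpha$ (the T-problem);

(ii) minimise $\Delta(\alpha)=\max_{x\in X} r(x,\alpha)$ over $P=\{\alpha: r(x,\alpha)\ge0,\ x\in X\}$ (the one-sided problem).

The minimum in (ii) is denoted by $m$.

Watson [1] solved (ii) on an interval by a sequence of linear programs. At step $k$ the problem is solved on a finite set $X^k$, and the points where the residual is greatest and least are then added to the set. He proved that, if $P$ is non-empty, the discrete minima tend to $m$ and the limit points of the solutions lie in $P$. No rate is given, and the approximations themselves need not be one-sided. Example 1 below shows that the error can exceed $(k+3)^{-2}$ at every step.

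Geometric or faster rates for such methods have been obtained under further hypotheses. The classical theory for (i) uses the Haar condition [2]. For a related class of problems, Flinth, de Gournay and Weiss [3, 4] prove eventual geometric convergence when the data are twice differentiable and the solution is non-degenerate. Seidel and Küfer [5] obtain a quadratic rate near a strongly stable solution. Central cutting plane methods [6, 7] need no such hypotheses, but their bound on the number of steps is of order $p\log(1/\epsilon)$ for accuracy $\epsilon$. The bounds for barrier methods, available for Chebyshev systems [8], also grow with the dimension.

The purpose of this paper is to show that, if the discrete set is chosen afresh at each step, the ratio of convergence can be prescribed in advance, independently of $p$ and of the data. Suppose that a vector $\alpha^0$ with $r(x,\alpha^0)>0$ on $X$ is known, and let $0<\theta<1$. After a finite starting procedure, step $k$ of our algorithm gives a number $h_k$ and a vector $\beta^k\in P$ with

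$$h_k\le m\le\Delta(\beta^k)\le h_k+\tfrac12\theta^k(H_1-m), \tag{1.2}$$

where $H_1$ is the initial upper bound. No smoothness, Haar condition, uniqueness or non-degeneracy is assumed. The same estimate holds for (i), where $\alpha^0$ is not needed.

The number of points in each discrete problem is bounded independently of $k$. For arbitrary continuous data our bound is exponential in $p$. On an interval it is $O(Z\sqrt{p/\theta})$ under a condition which limits oscillation by a number $Z$; this condition holds for all piecewise analytic data. For polynomial data in a fixed number of variables it is polynomial in the degree. If the sets may grow in proportion to $k$, as in [1], the convergence becomes superlinear. If we know only that $P$ is non-empty, then $O(\log(1/\epsilon))$ steps give an approximation which is one-sided and optimal to within $O(\epsilon)$.

A step costs more than a step of [1]. Besides one linear program, it requires an inscribed ellipsoid and a search for the new points. Our bounds concern the number and size of the discrete problems, and not the number of arithmetic operations.

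Several ideas are borrowed. Following shrinking level sets is the method of centres, as in Renegar [9]. Inscribed ellipsoids are used in [6]. Ahmadi and Hall [10] change coordinates between successive linear programs in order to approximate a semidefinite program. Our counts of points use Crofton's formula for length, Milnor's formula for total curvature [11], and a random separation argument of Dudley [12].

Section 2 shows that a small discrete problem reproduces a whole level set of the continuous one. Section 3 gives the algorithm and its convergence, and Section 4 contains two examples.

Throughout, $n=p+1$, and $V$ is the span of $1,f,\phi_1,\dots,\phi_p$. We write $|\cdot|$ for the Euclidean norm, $U$ for the closed unit ball of $\mathbb R^n$, and $\|\cdot\|$ for the maximum norm on $X$. If $F$ is an ellipsoid, $F_0$ is its translate centred at the origin.

## 2. Ellipsoids and the Discrete Problem

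It is convenient to treat (i) and (ii) together. Fix $0\le\lambda\le1$, write $z=(\alpha,h)\in\mathbb R^n$, and put

$$s^+(x,z)=h-r(x,\alpha),\qquad s^-(x,z)=r(x,\alpha)+\lambda h.$$

The continuous problem is

$$\text{minimise } h\quad\text{subject to}\quad s^\pm(x,z)\ge0,\quad x\in X. \tag{2.1}$$

Its minimum is denoted by $m_\lambda$. The cases $\lambda=1$ and $\lambda=0$ are (i) and (ii). Replacing $X$ by a finite subset $Y$ gives the *discrete problem on $Y$*, which is a linear program.

We assume that

$$\text{there is a } z^0 \text{ with } s^\pm(x,z^0)>0 \text{ for all } x\in X. \tag{2.2}$$

This is automatic when $\lambda>0$. It also holds when $\lambda=0$ if some combination of the $\phi_i$ is positive on $X$.

Define

$$K(Y,H)=\{z: s^\pm(x,z)\ge0\ (x\in Y),\ h\le H\},\qquad K(H)=K(X,H).$$

On $K(H)$ we have $0\le h\le H$ and $\|r(\cdot,\alpha)\|\le H$, so $K(H)$ is compact and convex. We need three definitions.

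1. An ellipsoid $E=c+BU$, with $B$ nonsingular, and a number $H$ form a *frame of ratio $\rho$* if

$$E\subset K(H)\subset c+\rho BU. \tag{2.3}$$

2. Given a frame, we have $s^\pm(x,c)>0$. For an affine function which is non-negative on $E$ and zero at $c$ vanishes identically, and (2.2) excludes this. The *constraint vectors* $u^\pm(x)$ are defined by

$$s^\pm(x,c+Bw)=s^\pm(x,c)\,\bigl(1+u^\pm(x)^Tw\bigr),\qquad w\in\mathbb R^n. \tag{2.4}$$

They are continuous in $x$, and $|u^\pm(x)|\le1$ by (2.3). As functions of $x$, both $s^\pm(x,c)$ and the components of $s^\pm(x,c)u^\pm(x)$ belong to $V$.

3. A finite set $Y\subset X$ is an *$\eta$-mesh* for the frame if, for each sign and each $x\in X$, the vector $u^\pm(x)$ is within distance $\eta$ of the convex hull of $\{u^\pm(y):y\in Y\}$.

**LEMMA 1.** *Let $Y$ be an $\eta$-mesh for a frame $(E,H)$ of ratio $\rho$, and let $z=c+Bw\in K(Y,H)$. Then*

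(i) *$c+t(z-c)\in K(H)$ for $0\le t\le 1/(1+\eta|w|)$;*

(ii) *if $\eta\rho\le\delta<1$, then $\delta c+(1-\delta)z\in K(H)$.*

*Proof.* We have $u^\pm(y)^Tw\ge-1$ for $y\in Y$, and the same inequality holds on the convex hull of these vectors. Hence $u^\pm(x)^Tw\ge-1-\eta|w|$ for every $x\in X$. By (2.4), $c+tBw$ satisfies all the constraints of (2.1). It also satisfies $h\le H$, since $c$ and $z$ do. This proves (i).

By (i) and (2.3), $|w|/(1+\eta|w|)\le\rho$. Therefore

$$\frac1{1+\eta|w|}=1-\frac{\eta|w|}{1+\eta|w|}\ge1-\eta\rho\ge1-\delta,$$

and (ii) follows from (i). ∎

We next show that small meshes exist, with bounds which do not depend on the frame. This independence matters because the frames produced by the algorithm become arbitrarily thin.

For $X=[a,b]$ we use two conditions.

**(Z1)** No function in $V$ changes sign more than $Z$ times. That is, none is alternately positive and negative at $Z+2$ increasing points.

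**(Z2)** If $v,s\in V$ and $s>0$, then $[a,b]$ can be divided into at most $Z$ intervals on each of which $v/s$ is monotone.

Taking $s=1$ shows that (Z2) implies (Z1).

*Remark.* Condition (Z1) holds if $V$ lies in a Chebyshev space of dimension $Z+1$. By Rolle's theorem, it holds with $Z=D+1+l$ if the $\phi_i$ are polynomials of degree at most $D$ and $f$ has a continuous $(D+1)$st derivative with at most $l$ sign changes.

Counting the zeros of $v's-vs'$ gives (Z2) with $Z=2D$ if all the data are polynomials of degree at most $D$. It gives $Z=4D+1$ for trigonometric polynomials on $[0,2\pi]$. For analytic data, the functions $v's-vs'$ lie in a finite-dimensional space of analytic functions. The non-zero members of such a space have a bounded number of zeros in $[a,b]$, by Hurwitz's theorem and compactness of the unit sphere. Thus (Z2) holds for some $Z$ whenever the data are analytic on each of finitely many closed intervals covering $[a,b]$.

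The next two proofs use the following elementary fact. If $g$ is a standard Gaussian vector and the non-zero vectors $y,y'$ make an angle $\omega$, then

$$g^Ty \text{ and } g^Ty' \text{ have opposite signs with probability } \omega/\pi. \tag{2.5}$$

Also, if $|u|,|u'|\le1$ and $\omega$ is the angle between $(1,u)$ and $(1,u')$, then

$$|u-u'|\le2\omega. \tag{2.6}$$

Indeed,

$$|u-u'|^2\le(1+|u|^2)(1+|u'|^2)-(1+u^Tu')^2=(1+|u|^2)(1+|u'|^2)\sin^2\omega\le4\omega^2.$$

**LEMMA 2.** *Let $X=[a,b]$. Every frame has an $\eta$-mesh with at most*

(i) *$2+4\pi Z/\eta$ points, if* (Z1) *holds;*

(ii) *$2+4\pi Z/\sqrt{2\eta}$ points, if* (Z2) *holds.*

*Proof.* Fix a sign, and omit it from the notation.

Let $y_0<\dots<y_l$ be points of $[a,b]$, and let $g$ be a standard Gaussian vector in $\mathbb R^{n+1}$. The function $g^T(1,u(x))$ has the same sign as a member of $V$, so it changes sign at most $Z$ times along the $y_i$. Taking expectations and using (2.5) and (2.6), we obtain

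$$\sum_{i=1}^l|u(y_i)-u(y_{i-1})|\le2\pi Z. \tag{2.7}$$

Call an interval $[x,x']$ *flat* if $u([x,x'])$ lies within distance $\eta$ of the segment joining $u(x)$ and $u(x')$. Choose a division $a=x_0<\dots<x_M=b$ into flat intervals such that no $[x_{i-1},x_{i+1}]$ is flat. One may march from $a$ to $b$, taking each flat interval as long as possible. This ends after finitely many steps, since $u$ is uniformly continuous.

The division points for the two signs together form an $\eta$-mesh. Put $J=\lfloor M/2\rfloor$. The division has at most $2J$ interior points, so it suffices to prove that $J\le\pi Z/\eta$ in case (i) and $J\le\pi Z/\sqrt{2\eta}$ in case (ii).

For $j=1,\dots,J$, there is a point $t_j\in(x_{2j-2},x_{2j})$ such that $u(t_j)$ is at distance greater than $\eta$ from the segment joining $u(x_{2j-2})$ and $u(x_{2j})$. Write

$$u(t_j)-u(x_{2j-2})=a_je_j,\qquad u(x_{2j})-u(t_j)=b_je_j',$$

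where $e_j,e_j'$ are unit vectors and $a_j,b_j>\eta$. By (2.7),

$$\sum_j(a_j+b_j)\le2\pi Z.$$

This gives $J\le\pi Z/\eta$, and proves (i).

For (ii), let $\psi_j$ be the angle between $e_j$ and $e_j'$. The identity

$$u(t_j)-\frac{b_ju(x_{2j-2})+a_ju(x_{2j})}{a_j+b_j}=\frac{a_jb_j}{a_j+b_j}\,(e_j-e_j')$$

shows that $\eta<(a_j+b_j)\psi_j/4$.

Now let $g$ be a standard Gaussian vector in $\mathbb R^n$. The function $g^Tu(x)$ is a quotient of the kind in (Z2). If $g^Te_j$ and $g^Te_j'$ have opposite signs, it is not monotone on $[x_{2j-2},x_{2j}]$. These intervals have disjoint interiors, so this happens for fewer than $Z$ values of $j$. By (2.5), $\sum_j\psi_j\le\pi Z$. Cauchy's inequality now gives

$$2\sqrt\eta\,J\le\sum_j\sqrt{(a_j+b_j)\psi_j}\le\sqrt2\,\pi Z,$$

as required. ∎

**LEMMA 3.** *Let $0<\eta\le1$. Every frame has an $\eta$-mesh with at most*

(i) *$2(1+2/\eta)^n$ points, for any $X$ and any continuous data;*

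(ii) *$2(2A\ln A)^d$ points, where $A=150D/\eta$, if $X\subset\mathbb R^d$ and the data are polynomials of total degree at most $D$, with $D\ge1$.*

*Proof.* Fix a sign. Choose points one at a time, keeping the corresponding vectors $u$ more than $\eta$ apart, until no further choice is possible. The points chosen for the two signs form an $\eta$-mesh.

Suppose that $M$ points have been chosen for the fixed sign. The balls of radius $\eta/2$ about their vectors are disjoint and lie in $(1+\eta/2)U$. Comparison of volumes gives $M\le(1+2/\eta)^n$. This proves termination and (i).

For (ii), take independent standard Gaussian vectors $g_1,\dots,g_l$ in $\mathbb R^{n+1}$, where

$$l=\max\{d,\lceil(4\pi/\eta)\ln M\rceil\}.$$

To each chosen point $x$ attach the sequence of signs of the numbers $g_i^T(1,u(x))$. With probability one, none of these numbers is zero. By (2.5) and (2.6), two given points receive the same sequence with probability at most $e^{-l\eta/(2\pi)}\le M^{-2}$. For some choice of the $g_i$, therefore, all $M$ sequences are different.

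These are the signs of $l$ members of $V$. Warren's theorem [13] states that $l\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(4eDl/d)^d$ sequences of non-zero signs. With $y=M^{1/d}$, it gives

$$y\le4eD\bigl(1+(4\pi/\eta)\ln y\bigr)\le A\max\{1,\ln y\}.$$

Since $\ln y\le y/(2A)+\ln(2A)-1\le y/(2A)+\ln A$, it follows that $y\le2A\ln A$. ∎

## 3. Ellipsoids and the Continuous Problem

By Lemma 1, a discrete problem describes a level set of (2.1) up to a small dilation. We show that it also supplies a frame, of the same ratio, at a much lower level.

We use John's theorem [14]. If $F$ is the ellipsoid of greatest volume in a convex body $C\subset\mathbb R^n$, then $C$ lies in the dilation of $F$ about its centre by the factor $n$. In particular,

$$z-z'\in2nF_0\qquad\text{for all } z,z'\in C. \tag{3.1}$$

Let $\theta_1,\theta_2,\dots$ be any numbers in $(0,1]$, and put

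$$\delta_k=\theta_k/3,\qquad\eta_k=\theta_k/(18n).$$

Suppose that a frame $(E_1,H_1)$ of ratio $6n$ is available; Lemma 5 will provide one. Write $c^k$ for the centre of $E_k$, and put

$$T_kz=\delta_kc^k+(1-\delta_k)z.$$

Step $k$ consists of the following.

(1) Choose an $\eta_k$-mesh $X^k$ for $(E_k,H_k)$.

(2) Find any solution $z^k=(\alpha^k,h_k)$ of the discrete problem on $X^k$. Put $d_k=H_k-h_k$ and $\bar h_k=h_k+\delta_kd_k$. Let $\beta^k$ consist of the first $p$ components of $T_kz^k$.

(3) Find the ellipsoid $F$ of greatest volume in the polytope $Q_k=K(X^k,\bar h_k)$. Put $E_{k+1}=T_kF$ and $H_{k+1}=h_k+2\delta_kd_k$.

No point of $X^k$ need be kept for the next step.

**LEMMA 4.** *If $(E_k,H_k)$ is a frame of ratio $6n$, then step $k$ can be carried out, and*

(i) *$(\beta^k,\bar h_k)$ satisfies the constraints of* (2.1)*, and $h_k\le m_\lambda\le\bar h_k$;*

(ii) *$(E_{k+1},H_{k+1})$ is a frame of ratio $6n$.*

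*Proof.* We omit the index $k$ from $\delta_k$, $d_k$, $T_k$ and $Q_k$. Since $6n\eta_k=\delta$, Lemma 1(ii) gives

$$T\,K(X^k,H_k)\subset K(H_k)\subset K(X^k,H_k). \tag{3.2}$$

Thus $K(X^k,H_k)$ is compact and non-empty. The discrete problem therefore has a solution, and $h_k\le m_\lambda$. As $K(H_k)$ has interior points, $m_\lambda<H_k$, and so $d>0$.

By (3.2), $Tz^k$ satisfies the constraints of (2.1). Its last component is at most $\delta H_k+(1-\delta)h_k=\bar h_k$. The constraints remain satisfied when $h$ is increased, and (i) follows.

The polytope $Q$ lies in $K(X^k,H_k)$ and contains $(1-\delta)z^k+\delta E_k$. It is therefore a convex body, and $F$ exists. If $z\in Q$, then $Tz$ satisfies the constraints of (2.1), and its last component is at most

$$\delta H_k+(1-\delta)(h_k+\delta d)\le h_k+2\delta d=H_{k+1}.$$

Hence $E_{k+1}\subset K(H_{k+1})$.

Now let $z\in K(H_{k+1})$. The midpoint $(z+z^k)/2$ satisfies the constraints on $X^k$, and its last component is at most $h_k+\delta d$. It therefore lies in $Q$. The same is true with $c^{k+1}$ in place of $z$. Applying (3.1) to the two midpoints, we find

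$$z-c^{k+1}\in4nF_0=\frac{4n}{1-\delta}\,(E_{k+1})_0\subset6n\,(E_{k+1})_0,$$

because $\delta\le1/3$. This proves (ii). ∎

**THEOREM.** *Let the data be continuous on the compact set $X$, with the $\phi_i$ linearly independent. Assume* (2.2)*, and start the algorithm from a frame of ratio $6n$. Then, for every $k\ge1$,*

$$-\lambda\bar h_k\le r(x,\beta^k)\le\bar h_k\quad(x\in X),\qquad h_k\le m_\lambda\le\bar h_k, \tag{3.3}$$

*and*

$$d_{k+1}\le\theta_kd_k,\qquad \bar h_k-h_k\le\tfrac12\,\theta_1\theta_2\cdots\theta_k\,(H_1-m_\lambda). \tag{3.4}$$

*The set $X^k$ can be chosen with at most*

(i) *$2(1+36n/\theta_k)^n$ points in every case;*

(ii) *$2+72\pi Zn/\theta_k$ points, if $X=[a,b]$ and* (Z1) *holds;*

(iii) *$2+12\pi Z\sqrt{n/\theta_k}$ points, if $X=[a,b]$ and* (Z2) *holds;*

(iv) *$2(2A\ln A)^d$ points, where $A=2700Dn/\theta_k$, if $X\subset\mathbb R^d$ and the data are polynomials of total degree at most $D$, with $D\ge1$.*

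*Proof.* Lemma 4 shows by induction that every step can be carried out and that (3.3) holds. From $m_\lambda\le h_k+\delta_kd_k$ we have

$$\tfrac23d_k\le(1-\delta_k)d_k\le H_k-m_\lambda. \tag{3.5}$$

Using this at step $k+1$ gives

$$d_{k+1}\le\tfrac32(H_{k+1}-m_\lambda)\le\tfrac32(H_{k+1}-h_k)=3\delta_kd_k=\theta_kd_k.$$

Consequently

$$\bar h_k-h_k=\tfrac13\theta_kd_k\le\tfrac13\theta_1\cdots\theta_k\,d_1,$$

and (3.5) with $k=1$ completes the proof of (3.4). The bounds (i)–(iv) are those of Lemmas 2 and 3 with $\eta=\eta_k$. ∎

For $\lambda=0$ and constant $\theta_k$, this is (1.2). If $\theta_1\cdots\theta_k\to0$, then $h_k\to m_\lambda$. Moreover the $\beta^k$ are bounded, and (3.3) shows that each of their limit points is a best approximation.

It remains to find the first frame. Choose positive numbers $\mu_1,\mu_2$ such that

$$\mu_1|\alpha|\le\Bigl\|\sum_i\alpha_i\phi_i\Bigr\|\le\mu_2|\alpha|\quad\text{for all }\alpha,$$

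and put $\kappa=\mu_2/\mu_1$. A value of $\mu_1$ can be obtained from any finite set on which the matrix $(\phi_i(x))$ has rank $p$. Such a set is also required to start the algorithm of [1].

**LEMMA 5.** *Let $z^0=(\alpha^0,h^0)$ satisfy $s^\pm(x,z^0)\ge\sigma>0$ on $X$. Put $H=h^0+\sigma/2$, and let $0<\theta<1$. A frame $(E,H)$ of ratio $6n$ is obtained after at most*

$$\left\lceil\frac{\ln(6\kappa H/\sigma)}{\ln(1/\theta)}\right\rceil$$

*preliminary steps. Each uses one $\eta$-mesh, with $\eta=\theta/(18n)$, and one inscribed ellipsoid.*

*Proof.* Consider the ellipsoid

$$\mu_2^2|\alpha-\alpha^0|^2+(h-h^0)^2\le\sigma^2/4.$$

On it, $h\le H$ and $s^\pm$ differs from its value at $z^0$ by at most $\sigma/\sqrt2$. It therefore lies in $K(H)$. On the other hand, points of $K(H)$ satisfy $\mu_2|\alpha-\alpha^0|\le2\kappa H$ and $|h-h^0|\le H$. We thus have a frame of ratio $\rho_0=6\kappa H/\sigma$.

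Given a frame $(c+BU,H)$ of ratio $\rho$, choose an $\eta$-mesh $Y$. Let $F$ be the ellipsoid of greatest volume in the convex body

$$C=K(Y,H)\cap(c+\eta^{-1}BU),$$

and take $E'=\frac12(c+F)$ as the new ellipsoid. By Lemma 1(i), $E'\subset K(H)$.

Put $t=\min\{1,1/(\eta\rho)\}$. Then $c+t(K(H)-c)\subset C$. By (3.1), the difference of any two points of $K(H)$ lies in $(2n/t)F_0=(4n/t)E'_0$. The new frame therefore has ratio

$$4n/t=\max\{4n,\ 4n\eta\rho\}\le\max\{4n,\ \theta\rho\}.$$

After $j$ such steps the ratio is at most $\max\{4n,\theta^j\rho_0\}$, and the lemma follows. ∎

**COROLLARY 1.** *In the one-sided problem, suppose that $r(x,\alpha^0)\ge\sigma>0$ on $X$, and put $H=\Delta(\alpha^0)+3\sigma/2$. Let $0<\theta<1$ and $0<\epsilon<H$, and take $\theta_k=\theta$. Then at most*

$$2+\frac{\ln\bigl(6\kappa H^2/(\sigma\epsilon)\bigr)}{\ln(1/\theta)}$$

*steps, including the preliminary ones, give $\beta\in P$ and $h\le m$ with $\Delta(\beta)\le h+\epsilon$.*

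*Proof.* Apply Lemma 5 with $h^0=\Delta(\alpha^0)+\sigma$. Then apply the theorem with $k=\lceil\ln(H/\epsilon)/\ln(1/\theta)\rceil$. ∎

The sets used in [1] may grow by two points at every step. Allowing the same order of growth here gives superlinear convergence.

**COROLLARY 2.** *Under the hypotheses of the theorem, the choice $\theta_k=k^{-1/n}$ permits sets of at most $2(37n)^nk$ points, and gives*

$$\bar h_k-h_k\le\tfrac12(H_1-m_\lambda)\,(k!)^{-1/n}.$$

*If $X=[a,b]$ and* (Z2) *holds, the choice $\theta_k=k^{-2}$ permits sets of at most $2+12\pi Z\sqrt n\,k$ points, and gives*

$$\bar h_k-h_k\le\tfrac12(H_1-m_\lambda)\,(k!)^{-2}.$$

*Proof.* Substitute in (3.4) and in parts (i) and (iii) of the theorem. ∎

We can also dispense with a strictly positive residual, and so return to the hypotheses of [1].

**COROLLARY 3.** *In the one-sided problem, assume only that $P$ is non-empty and $f\ne0$. Let $0<\epsilon<1$ and $0<\theta<1$. With $\lambda=\epsilon$ and $\theta_k=\theta$, at most*

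$$2+\frac{\ln(30\kappa/\epsilon^3)}{\ln(1/\theta)}$$

*steps, including the preliminary ones, give $\beta$ and $h$ such that $0\le h\le m$ and*

$$-\epsilon\,(h+\epsilon\|f\|)\le r(x,\beta)\le h+\epsilon\|f\|,\qquad x\in X. \tag{3.6}$$

*As $\epsilon\to0$, $h$ tends to $m$, and every limit point of $\beta$ is a best one-sided approximation.*

*Proof.* Lemma 5 applies with $z^0=(0,2\|f\|/\epsilon)$ and $\sigma=\|f\|$. Then $H\le5\|f\|/(2\epsilon)$, so that $6\kappa H/\sigma\le15\kappa/\epsilon$.

Take the least $k$ with $\theta^k\le\epsilon^2/2$. By (3.4), $\bar h_k-h_k\le\epsilon\|f\|$. Also $0\le h_k\le m_\epsilon\le m$. Thus $\beta=\beta^k$ and $h=h_k$ satisfy (3.6), and adding the two counts of steps gives the stated bound.

By (3.6), the pairs $(\beta,h)$ remain bounded as $\epsilon\to0$. Any limit point $(\gamma,h^*)$ satisfies $0\le r(x,\gamma)\le h^*\le m$ on $X$. Hence $\gamma\in P$ and $\Delta(\gamma)=h^*=m$. ∎

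In this last case we assert no rate for $m-h$.

## 4. Two Examples

The first example shows that some change in the algorithm of [1] is necessary for a result such as (1.2).

**Example 1.** Let $p=4$, and divide $[a,b]$ into four consecutive pieces. On the first and third, suitably parametrised, let

$$r=1-\alpha_1\cos t-\alpha_2\sin t\quad(0\le t\le2\pi),\qquad r=\alpha_3+\alpha_4t+t^2\quad(-\tfrac13\le t\le\tfrac23),$$

respectively. Let $r(b,\alpha)=10+\alpha_3$, and let $r$ be linear in $x$ on the second and fourth pieces. The data are piecewise analytic, $m=10$, and $\alpha=(0,0,1,0)$ has a positive residual. Start the algorithm of [1] with the ends of the four pieces and the points $t=\pi/2,\pi,3\pi/2$ of the first.

At step $k$, let $t_1<0<t_2$ be the points of $X^k$ on the third piece nearest to zero, and put $w=t_2-t_1$. The constraints at these points give $\alpha_3\ge t_1t_2$. The discrete minimum is $h_k=10+t_1t_2$, and it is attained with $r=(t-t_1)(t-t_2)$ on this piece.

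The greatest residual is at $b$. The only point which can be added on the third piece is the midpoint of $t_1$ and $t_2$, where $r=-w^2/4$. Zero therefore always divides $[t_1,t_2]$ in the ratio $1:2$ or $2:1$, and $m-h_k=2w^2/9$.

The pair $(\alpha_1,\alpha_2)$ may be any point of a polygon, with at most $k+3$ sides, circumscribed about the unit disc. Choose a vertex farthest from the origin. The least residual on the first piece is then at most

$$1-\sec\frac{\pi}{k+3}\le-\frac{\pi^2}{2(k+3)^2}.$$

Hence $w$ is halved at step $k$ only if $w^2/4\ge\pi^2/(2(k+3)^2)$, and otherwise it is unchanged. Initially $w=1$, so by induction $w^2\ge\pi^2/(2(k+3)^2)$ at every step. For this choice of solutions,

$$m-h_k>(k+3)^{-2}\qquad\text{for all }k.$$

The second example shows that the order of the bound in part (iii) of the theorem cannot be reduced for sets with the property (3.2), however they are chosen.

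**Example 2.** Let $X=[0,2\pi]$, $\lambda=0$ and $f=1$. Let the $\phi_i$ be $\cos jx$ and $\sin jx$ for $1\le j\le D$, where $D\ge2$. The residuals are the trigonometric polynomials of degree at most $D$ with mean value 1, and the bound in (iii) is $O(D^{3/2}\theta^{-1/2})$.

Let $0<\theta\le1$ and $\delta=\theta/3$, and let $H$ be sufficiently large in terms of $D$. We show that, if $c\in K(H)$ and a set $Y$ of $N$ points satisfies

$$\delta c+(1-\delta)K(Y,H)\subset K(H),$$

then

$$N\ge\frac{D^{3/2}}{12\sqrt\theta}. \tag{4.1}$$

Put $b_j=\min\{j+1,D-j\}$ for $-1\le j\le D$, and define

$$S=\sum_jb_j,\qquad G(x)=\Bigl|\sum_{j=0}^{D-1}b_je^{ijx}\Bigr|^2.$$

Then $S\ge D^2/4$ and $G(x)\le G(0)=S^2$. Since each $b_j\le S/2$, the mean value of $G$ is $\bar G=\sum_j b_j^2\le S^2/2$. The mean value of $G(x)(1-\cos x)$ is

$$L=\tfrac12\sum_{j=0}^D(b_j-b_{j-1})^2\le D.$$

We take any $H\ge3S^2/L$.

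The set $Y$ is non-empty, since $K(Y,H)$ is bounded. Put $\omega=\pi/(3N)$. The residual belonging to $c$ is non-negative with mean 1, so it is at most 2 on a set of measure at least $\pi$. The points within distance $\omega$ of $Y$, modulo $2\pi$, have measure at most $2\pi/3$. There is therefore a point, at distance greater than $\omega$ from $Y$, at which this residual is at most 2. By periodicity we may take it to be zero.

The function

$$q(x)=\frac{G(x)(\cos\omega-\cos x)+(1-\cos\omega)\bar G}{L}$$

has degree at most $D$ and mean value 1, so it is a residual. It satisfies $0\le q\le H$ on $Y$. Since $1-\cos\omega\ge2\omega^2/\pi^2$,

$$q(0)=-(1-\cos\omega)\frac{S^2-\bar G}{L}\le-\frac{D^3}{144N^2}.$$

The assumed inclusion requires $2\delta+(1-\delta)q(0)\ge0$. Thus $D^3/(144N^2)\le2\delta/(1-\delta)\le\theta$, which is (4.1).

The bound (4.1) concerns the inclusion on which our proof rests. It does not exclude a method of another kind which attains the ratio $\theta$ with fewer points.

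Finally, the maximality of the ellipsoids is used only through (3.1). It is enough to find inscribed ellipsoids satisfying (3.1) with $4n$ in place of $2n$, provided that frames of ratio $12n$ are used and the tolerances $\eta$ are halved. The approximate computation of the largest ellipsoid in a polytope is treated in [15].
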